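# On the Perceptron Learning Algorithm on Data with High Entropy

Claude

*Autonomous unpublished manuscript*

We study the perceptron algorithm on independent binary patterns whose bits may depend on one another arbitrarily. The patterns have $N$ bits, and two of them coincide with probability at most $2^{-H}$, where $\log N=o(H/\log H)$. We show that, with high probability, the algorithm learns all dichotomies of $n\le(1-\varepsilon)H$ patterns, and fits $n\le(2-\varepsilon)H$ examples of any target function. In both cases the squared margin is at least a constant multiple of $H/(n\log(2N/H))$. The thresholds $H$ and $2H$ and the order of the margin are best possible. In particular, if real data from a manifold or fractal of dimension $D$ are given to $m$ binary digits, the algorithm fits $(2-\varepsilon)Dm$ patterns with $O(m)$ corrections. The proof gives a margin version of the Wagner–Welzl inequality for random convex hulls.

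## 1. Introduction

A perceptron with $d$ real inputs can store about $2d$ patterns [4]. Siu, Dembo, and Kailath [17] proposed to store more by giving each binary digit of the input its own weight. With $m$ digits per coordinate, a pattern becomes a vector in $\{+1,-1\}^{dm}$. They modeled this vector as uniformly distributed and showed that the learning algorithm then converges quickly.

The digits of real data need not be close to uniform. Suppose, for example, that a pattern consists of the measurements $(p,p^2,\dots,p^d)$, with $p$ uniform on $[0,1)$. Its $dm$ digits carry only about $m$ bits of information, and they range over an exponentially small part of the cube. For other sources some digits may be constant, or may be exact or approximate linear functions of other digits. Random matrix estimates that assume independent entries, or a nonsingular covariance, do not cover such data. This suggests the following questions:

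- How many patterns can be stored per bit of *information* in a pattern, rather than per digit?
- Can dependence among the digits make learning slow?
- Do the answers change when the class is an arbitrary function of the pattern, rather than a coin toss?

We show that each bit of collision entropy pays for two patterns, whatever the source and the target function. If the entropy is a fixed fraction of the number of digits, the number of corrections remains linear up to this capacity.

Throughout, "with high probability" means with probability tending to 1 as the number $n$ of patterns tends to infinity. The distributions and their parameters may vary with $n$. Logarithms are to base 2 unless written $\ln$, and $\|\cdot\|$ is the Euclidean norm.

## 2. The Perceptron

Let $\mathbf x_1,\dots,\mathbf x_n\in R^N$ be patterns with desired classes $\sigma_i=\pm1$, and put $\mathbf y_i=\sigma_i\mathbf x_i$. A choice of the $\sigma_i$ is a *dichotomy*. We seek weights $\mathbf w$ with $\mathbf w\cdot\mathbf y_i>0$ for all $i$. We take the threshold to be zero, since appending a constant coordinate to the patterns cannot decrease the margin defined below. The algorithm is:

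1. Start with $\mathbf w=0$.
2. If $\mathbf w\cdot\mathbf y_i>0$ for all $i$, stop.
3. Otherwise choose any $i$ with $\mathbf w\cdot\mathbf y_i\le0$, add $\mathbf y_i$ to $\mathbf w$, and return to step 2.

An execution of step 3 is a *correction*. The *margin* of the dichotomy is

$$\delta=\min\Big\{\Big\|\sum_i z_i\mathbf y_i\Big\|:\ z_i\ge0,\ \sum_i z_i=1\Big\}=\max_{\|\mathbf w\|\le1}\min_i\,\mathbf w\cdot\mathbf y_i .$$

The smallest margin among all $2^n$ dichotomies is therefore

$$\delta_{\rm all}=\min\Big\{\Big\|\sum_i z_i\mathbf y_i\Big\|:\ \|\mathbf z\|_1=1\Big\}.$$

## 3. Entropy in Place of Dimension

The margin controls the learning time through the following classical result.

**Theorem 1** (Novikoff [12]). *If $\delta>0$, the algorithm stops after at most $\max_i\|\mathbf y_i\|^2/\delta^2$ corrections.*

Our answer to the questions above is as follows.

**Theorem 2.** *For each $\varepsilon\in(0,1)$ there is a constant $c>0$ with the following property. Let $(\mathbf x_i,\sigma_i)$, $i=1,\dots,n$, be i.i.d. with any distribution on $\{+1,-1\}^N\times\{+1,-1\}$ such that*

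$$\Pr\{\mathbf x_1=\mathbf x_2\}\le2^{-H},\qquad \log N=o(H/\log H).$$

*Put $\Delta=cH/(n\log(2N/H))$.*

(a) *If $n\le(1-\varepsilon)H$, then with high probability $\delta_{\rm all}^2\ge\Delta$.*

(b) *If $n\le(2-\varepsilon)H$, then with high probability $\delta^2\ge\Delta$.*

*Thus the algorithm makes at most $c^{-1}n(N/H)\log(2N/H)$ corrections, for every dichotomy in case* (a) *and for the given dichotomy in case* (b).

In (b) we may take $\sigma_i=f(\mathbf x_i)$ for any Boolean function $f$.

**Corollary 1.** *Fix a distribution on $[0,1)^d$ for which two independent samples satisfy $\Pr\{\|\mathbf p-\mathbf p'\|\le\rho\}=O(\rho^D)$, where $D>0$. Label the samples by any measurable function, and present the first $m$ binary digits of each coordinate to the perceptron. If $n\le(2-\varepsilon)Dm$, then with high probability the algorithm stops after at most $C(\varepsilon)\,n\,(d/D)\log(2d/D)$ corrections. If $n\le(1-\varepsilon)Dm$, this holds for all dichotomies simultaneously.*

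*Proof.* Samples with the same digits are within distance $\sqrt d\,2^{-m}$ of each other. Apply Theorem 2 with $N=dm$, $H=Dm-O(1)$, and $\varepsilon/2$ in place of $\varepsilon$. ∎

The corollary covers bounded densities on compact smooth $D$-dimensional manifolds. It also covers the Cantor measure, with $D=\log2/\log3$.

We deduce Theorem 2 from a statement about real vectors that are in general position in a quantitative sense.

*GP Condition.* A random vector $\mathbf y$ satisfies ${\rm GP}(k,r,\nu)$ if $\Pr\{\operatorname{dist}(\mathbf y,V)\le r\}\le2^{-\nu k}$ for every linear subspace $V$ of dimension at most $k$.

**Theorem 3.** *Fix $\varepsilon\in(0,1)$ and $\nu>0$. Let $\mathbf y_1,\dots,\mathbf y_n$ be i.i.d. vectors in $R^N$ satisfying ${\rm GP}(k,r,\nu)$ with $r>0$. Assume that either*

(i) *$\mathbf y_i\in\{+1,-1\}^N$ and $\log N=o(k/\log k)$, or*

(ii) *$\|\mathbf y_i\|\le M$ and $M^2/r^2=o(k/\log k)$.*

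*Then, for some $c=c(\varepsilon,\nu)>0$, the following hold with high probability:*

(a) *$\delta_{\rm all}\ge cr/\sqrt n$ if $n\le(1-\varepsilon)k$;*

(b) *$\delta\ge cr/\sqrt n$ if $n\le(2-\varepsilon)k$.*

Theorem 3 is proved in Section 4. The next lemma connects it with entropy.

**Lemma 1.** *For $0<\nu<1/4$ there is $c'>0$ such that the following holds for all large $H$ and all $N\ge H$. If $\mathbf y\in\{+1,-1\}^N$ takes no value with probability exceeding $2^{-(1-\nu)H}$, then it satisfies ${\rm GP}(k,r,\nu)$ with*

$$k=\lfloor(1-4\nu)H\rfloor,\qquad r^2=\frac{c'H}{\log(2N/H)}.$$

A $k$-dimensional subspace contains at most $2^k$ vertices of the cube (Odlyzko [13]). To count the vertices *near* a subspace, we use a result on low-rank approximation.

**Proposition 1** (Guruswami and Sinop [8]). *Let $\ell\ge k\ge1$, and let $X$ be a real matrix with at least $\ell$ columns. There are $\ell$ columns such that projecting all columns of $X$ on their span gives a squared Frobenius error at most $(\ell+1)/(\ell+1-k)$ times that of the best rank-$k$ approximation of $X$.*

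*Proof of Lemma 1.* Choose $\kappa\in(0,1)$ with $\kappa\log(2e/\kappa)\le\nu/2$, and put

$$\lambda=\log(2N/H),\qquad \rho=\kappa H/\lambda,\qquad r^2=\nu\rho/2,\qquad \ell=\lfloor(1-3\nu)H\rfloor .$$

Let $A$ be the set of vertices within distance $r$ of a subspace of dimension at most $k$. The matrix whose rows are the members of $A$ has a rank-$k$ approximation with squared error at most $|A|r^2$. Also $(\ell+1)/(\ell+1-k)\le1/\nu$. Proposition 1 therefore gives a set $I$ of $\ell$ coordinates and a linear map $L$ with

$$\sum_{\mathbf x\in A}\|\mathbf x-L\mathbf x_I\|^2\le|A|\rho/2 .$$

At least half of the $\mathbf x\in A$ have $\|\mathbf x-L\mathbf x_I\|^2\le\rho$. Each of these differs from $\operatorname{sign}(L\mathbf x_I)$ in at most $\rho$ coordinates. There are $2^\ell$ possible values of $\mathbf x_I$, so $|A|\le2^{\ell+1}(eN/\rho)^\rho$. Since $\lambda\ge1$,

$$\rho\log\frac{eN}{\rho}=\frac{\kappa H}{\lambda}\Big(\lambda+\log\lambda+\log\frac e{2\kappa}\Big)\le\kappa H\log\frac{2e}\kappa\le\frac{\nu H}2 .$$

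Hence $|A|\le2^{(1-2\nu)H}$ for large $H$, and $\Pr\{\mathbf y\in A\}\le2^{-\nu H}\le 2^{-\nu k}$. ∎

*Proof of Theorem 2.* The hypothesis forces $H\le N$. By the Cauchy–Schwarz inequality,

$$\Pr\{\mathbf y_1=\mathbf y_2\}\le\Pr\{\mathbf x_1=\mathbf x_2\}+\Pr\{\mathbf x_1=-\mathbf x_2\}\le2^{1-H}.$$

So the values of $\mathbf y_1$ having probability above $H^22^{-H}$ have total probability at most $2/H^2$. With high probability none of the $n\le2H$ vectors takes such a value, and we condition on this event. The vectors remain i.i.d., and each value now has probability at most $2H^22^{-H}$.

Apply Lemma 1 with $\nu=\varepsilon/20$. For large $H$ we have $(1-\varepsilon)H\le(1-\varepsilon/2)k$ and $(2-\varepsilon)H\le(2-\varepsilon/2)k$. The assertions now follow from Theorems 3 and 1. ∎

*Remark 1.* Both thresholds are sharp. Let $H$ be an integer, and take $H$ fair bits followed by $N-H$ constant bits. The patterns lie in a subspace of dimension at most $H+1$. Hence $\delta_{\rm all}=0$ for $n>H+1$. If the classes are independent coin tosses, then $\delta=0$ with high probability for $n\ge(2+\varepsilon)H$ [4].

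The order of the margin, including the logarithm, is also sharp. For $N\ge2H$, let $\mathbf x$ be uniform on the vertices with exactly $j=\lceil H/\log(N/H)\rceil$ negative coordinates. There are at least $(N/j)^j\ge2^H$ of these, and $E\|\mathbf x-E\mathbf x\|^2\le4j$. For $N<2H$, use the whole cube. In both cases

$$E\|\mathbf x-E\mathbf x\|^2=O(H/\log(2N/H)).$$

Toss coins for the classes, and average $\mathbf y_i$ over the first $\lfloor n/3\rfloor$ patterns of each class. The means cancel, so Markov's inequality gives $\delta^2=O(H/(n\log(2N/H)))$ with probability at least $0.9$.

*Remark 2.* For uniform bits, part (a) follows from the theorem of Bai and Yin [1], as noted in [17]. Füredi [6] proved that $2N$ is the separability threshold for uniform bits with random classes. The margin for independent coordinates and random classes is the subject of Gardner's formula [7, 16]. Sabato, Srebro, and Tishby [15] obtained shattering with a margin for independent sub-Gaussian coordinates of unequal variances. The small-ball method [10] allows dependent coordinates, but assumes anticoncentration in every direction.

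Closest to part (b) is the theorem of Wagner and Welzl [19]. It implies that $(2-\varepsilon)k$ i.i.d. vectors with any density in $R^k$ have $\delta>0$ with high probability. Hayakawa, Lyons, and Oberhauser [9] extended it beyond densities and proved upper bounds on $\delta$. These results give no quantitative lower bound on $\delta$, which is what Theorem 3(b) supplies.

*Remark 3.* The independence of the patterns cannot be replaced by high conditional entropy, even though the latter suffices for separability. Put $\mathbf Q_0=0$ and $\mathbf Q_i=\mathbf Q_{i-1}/0.99+\mathbf y_i$. Let coordinate $b$ of $\mathbf y_i$ be a fresh coin toss if $b\equiv i \pmod 3$. Otherwise let it be $-\operatorname{sign}Q_{i-1,b}$, where $\operatorname{sign}0=1$.

Each pattern has at least $\lfloor N/3\rfloor$ fresh bits. By Odlyzko's bound, $n=\lfloor N/4\rfloor$ patterns are linearly independent with high probability. However, by induction, each coordinate of $\mathbf Q_i$ has absolute value at most 2 just before a toss, and at most 4 always. Since $\mathbf Q_n=\sum_i(0.99)^{i-n}\mathbf y_i$, we get $\delta\le4\sqrt N(0.99)^{n-1}$.

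An integer separating vector has $\|\mathbf w\|\ge1/\delta$, and a correction increases $\|\mathbf w\|^2$ by at most $N$. The algorithm therefore needs exponentially many corrections on this sequence.

## 4. From General Position to a Margin

We now prove Theorem 3. On a slightly larger sample, we first show that inequalities with *random* right-hand sides have a short solution. We then discard the patterns whose right-hand sides are most negative. The remaining right-hand sides have positive mean, and this produces the margin.

Fix

$$\eta=\frac{\varepsilon}{30},\qquad K=\Big\lceil\frac n{1-2\eta}\Big\rceil,\qquad \ell=\lceil\eta K\rceil,\qquad q=\Big\lceil\frac3\nu\Big\rceil,\qquad \tau^2=\frac{qr^2}K,\qquad \Phi=\frac{2K}{r^2}.$$

For large $n$ we have $K\le k$ in case (a) and $(\frac12+5\eta)K\le k$ in case (b). In both cases $K\le2k$.

Draw $\mathbf y_1,\dots,\mathbf y_K$ independently. As in [5], give each pattern a private coordinate by putting

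$$\mathbf v_i=(\mathbf y_i,\tau\mathbf e_i)\in R^{N+K}.$$

These vectors are linearly independent. They are used only in the analysis.

For $T\subseteq\{1,\dots,K\}$, let $\Gamma_T$ be the Gram matrix of the $\mathbf v_j$, $j\in T$, and let $d_i(T)$ be the distance from $\mathbf v_i$ to their span. Put $\phi(T)=\operatorname{tr}\Gamma_T^{-1}$, with $\phi(\emptyset)=0$. For $i\notin T$, block inversion gives

$$\phi(T\cup\{i\})-\phi(T)=\frac{1+\|\mathbf c_i\|^2}{d_i(T)^2},\qquad\text{where }\ \mathbf c_i=\Gamma_T^{-1}(\mathbf v_j\cdot\mathbf v_i)_{j\in T}.\tag{1}$$

**Lemma 2.** *With high probability, $\phi(T)\le\Phi$ for all $T$ with $|T|\le k$.*

*Proof.* Consider a set $T'$ and distinct indices $j_1,\dots,j_q\notin T'$, where $|T'|+q\le k$. Call this configuration bad if, for each $a$, the vector $\mathbf y_{j_a}$ is within distance $r$ of the span of the $\mathbf y_j$ with $j\in T'\cup\{j_1,\dots,j_{a-1}\}$. By the GP condition, a bad configuration exists with probability at most

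$$2^KK^q2^{-\nu kq}\le K^q2^{-k}\to0.$$

Suppose there is none, and let $|T|\le k$. As long as possible, delete from $T$ a pattern that is within distance $r$ of the span of the others. There are fewer than $q$ deletions, since $q$ deletions read backward form a bad configuration.

Let $G$ be the Gram matrix of the remaining $\mathbf y_j$. The diagonal entries of $G^{-1}$ are the inverse squared distances from each of these vectors to the span of the others. Hence $\operatorname{tr}G^{-1}\le K/r^2$. Now $G+\tau^2I$ is a principal submatrix of $\Gamma_T$, and every eigenvalue of $\Gamma_T$ is at least $\tau^2$. By interlacing, $\phi(T)\le K/r^2+q/\tau^2=\Phi$. ∎

The next lemma will make the private coordinates negligible. Its proof uses Maurey's sampling argument [14].

**Lemma 3.** *Fix $a>0$. With high probability, every $\mathbf z\in R^K$ with $\|\mathbf z\|_1=1$ and $\|\sum z_i\mathbf y_i\|\le r/\sqrt K$ satisfies $\|\mathbf z\|^2\le a$.*

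*Proof.* If the conclusion fails, then $|z_i|>a$ for some $i$. Put $\mathbf u=-\sum_{j\ne i}(z_j/z_i)\mathbf y_j$. Then $\|\mathbf y_i-\mathbf u\|\le r/(a\sqrt K)$, and $a\mathbf u$ is a convex combination of the vectors $\pm\mathbf y_j$, $j\ne i$. Let $\mathbf b$ be the average of $L$ independent draws from this combination.

Under (i), take $L=\lceil8a^{-2}\ln(4N)\rceil$. By Hoeffding's inequality, some outcome has $\|\mathbf b/a-\mathbf u\|_\infty\le\frac12$. In every coordinate where $\mathbf y_i$ and $\operatorname{sign}\mathbf b$ differ, $\mathbf y_i$ and $\mathbf u$ then differ by at least $\frac12$. So for large $n$,

$$\|\mathbf y_i-\operatorname{sign}\mathbf b\|\le4\|\mathbf y_i-\mathbf u\|\le r.$$

Under (ii), take $L=\lceil4M^2/(ar)^2\rceil$. Since $E\|\mathbf b-a\mathbf u\|^2\le M^2/L$, some outcome has $\|\mathbf b/a-\mathbf u\|\le r/2$. So $\|\mathbf y_i-\mathbf b/a\|\le r$ for large $n$.

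In either case $\mathbf y_i$ is within distance $r$ of one of at most $(2K)^L$ subspaces of dimension at most one, which are determined by the other patterns. This happens for some $i$ with probability at most $K(2K)^L2^{-\nu k}$. The bound tends to zero because $L\log K=o(k)$. ∎

The next two lemmas are needed only for part (b). The factor 2 in the capacity comes from Lemma 4. The first half of its proof adapts the reflection argument of Wagner and Welzl [19] and the sampling argument of Clarkson and Shor [3].

**Lemma 4.** *Let $\theta=4^{-1/\eta}$. With high probability there are a set $T_0$ and a vector $\mathbf u$ such that*

$$|T_0|\le(\tfrac12+2\eta)K,\qquad\|\mathbf u\|\le2\sqrt K/\theta,\qquad \mathbf v_i\cdot\mathbf u\ge d_i(T_0)\quad\text{for all }i.$$

*Proof.* Let $\mathbf g=(\mathbf g_0,\xi_1,\dots,\xi_K)$ be an independent standard Gaussian vector in $R^{N+K}$. For a set $S$, let

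$$\mathbf w^S=\mathbf g+\sum_{j\in S}\alpha_j\mathbf v_j$$

be the projection of $\mathbf g$ on the orthogonal complement of the $\mathbf v_j$, $j\in S$. Call $S$ *active* if $\alpha_j>0$ for $j\in S$ and $\mathbf v_i\cdot\mathbf w^S>0$ for $i\notin S$.

By the Kuhn–Tucker conditions, $\mathbf w^S$ is then the point nearest to $\mathbf g$ in the cone $\{\mathbf w:\mathbf v_i\cdot\mathbf w\ge0\text{ for all }i\}$, and $S$ is its set of tight constraints. So at most one set is active. Conversely, the support of the multipliers at the nearest point is almost surely active, because $\mathbf v_i\cdot\mathbf w^S\ne0$ almost surely for each fixed $S$ and $i\notin S$.

We first bound the size of the active set. Fix $S=\{1,\dots,s\}$ with $s\ge K/2$. Let $B$ be the event that all $\alpha_j>0$, and let $\mathbf h$ consist of the first $N$ coordinates of $\mathbf w^S$. Both depend only on $\mathbf g_0$ and the pairs $(\mathbf y_j,\xi_j)$, $j\le s$. For $i>s$,

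$$\mathbf v_i\cdot\mathbf w^S=\mathbf y_i\cdot\mathbf h+\tau\xi_i .$$

Let $t=t(\mathbf h)$ be the probability that $\mathbf y\cdot\mathbf h+\tau\xi>0$ for a fresh pair $(\mathbf y,\xi)$. Then

$$\Pr\{S\text{ is active}\}=E[1_B\,t^{K-s}].\tag{2}$$

The same formula holds, with $\tau$ unchanged, for a sample of size $2s$. At most one subset of that sample is active, so $\binom{2s}sE[1_Bt^s]\le1$. Therefore

$$E[1_B(2t)^s]\le(2s+1)2^{-s}.\tag{3}$$

Given $\mathbf y_1,\dots,\mathbf y_s$, the event $B$ depends only on the projection of $\mathbf g$ on the span of $\mathbf v_1,\dots,\mathbf v_s$. The vector $\mathbf h$ is a centered Gaussian independent of that projection, and $t(-\mathbf h)=1-t(\mathbf h)$. Thus $2t$ has mean 1 given $B$, and Jensen's inequality gives $\Pr(B)\le E[1_B(2t)^s]$.

Since $0\le K-s\le s$, we have $(2t)^{K-s}\le1+(2t)^s$. By (3), the probability in (2) is therefore at most $2(2s+1)2^{-K}$. Summing over sets and using Hoeffding's inequality, we find that the active set has more than $(\frac12+\eta)K$ elements with probability at most $(4K+2)e^{-2\eta^2K}\to0$.

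Now let $S$ be the active set. Start with $T=S$ and examine the indices $i\notin S$ in increasing order, adding $i$ to $T$ whenever

$$|\mathbf v_i\cdot\mathbf w^S|<\theta\,d_i(T).$$

Call the final set $T_0$. We claim that with high probability fewer than $\ell$ indices are added.

Condition on the patterns, and fix any disjoint sets $S$ and $J=\{i_1<\dots<i_\ell\}$. The variables $\mathbf v_{i_a}\cdot\mathbf w^S$ are jointly Gaussian. Given the earlier ones, the $a$th has standard deviation $d_{i_a}(S\cup\{i_1,\dots,i_{a-1}\})$. So the probability that each is smaller in absolute value than $\theta$ times this deviation is at most $\theta^\ell$. There are at most $3^K$ pairs $(S,J)$, and $3^K\theta^\ell\le(3/4)^K$. This proves the claim, and with it the bound on $|T_0|$.

For $i\notin T_0$ we have $\mathbf v_i\cdot\mathbf w^S\ge\theta d_i(T_0)$, since distances decrease as $T$ grows. For $i\in T_0$ the same inequality holds because its right side is zero. Let $\mathbf u$ be the projection of $\mathbf w^S/\theta$ on the span of all the $\mathbf v_i$. Then $\theta\|\mathbf u\|$ is at most the length of the projection of $\mathbf g$ on this $K$-dimensional space, which is at most $2\sqrt K$ with high probability. ∎

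The next lemma concerns fixed vectors. We move the right-hand sides of the inequalities by Brownian motion and freeze the constraints that become tight, in the manner of Lovett and Meka [11]. We also freeze constraints that move too fast, and (1) shows that there are few of these.

**Lemma 5.** *Suppose that $\mathbf v_i\cdot\mathbf u\ge d_i(T_0)$ for all $i$, and that $\phi(T)\le\Phi$ whenever $|T|\le|T_0|+2\ell$. Let $\boldsymbol\beta$ be standard Gaussian in $R^K$. With probability at least $\frac12$ there is a vector $\mathbf w$ with*

$$\mathbf v_i\cdot\mathbf w\ge\beta_i\quad\text{for all }i,\qquad\|\mathbf w\|\le2\sqrt\Phi\,\big(1+\sqrt K\|\mathbf u\|/\ell\big).$$

*Proof.* Let $\boldsymbol\beta(t)$ be standard Brownian motion in $R^K$, with $\boldsymbol\beta=\boldsymbol\beta(1)$. Put $\Lambda=2\sqrt{K\Phi}/\ell$. We construct a continuous process $\mathbf w(t)$ with $\mathbf w(0)=\Lambda\mathbf u$. Its slacks are

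$$f_i(t)=\mathbf v_i\cdot\mathbf w(t)-\beta_i(t).$$

We maintain a set $T$, initially $T_0$. Indices $i\notin T$ are added to it one at a time, as soon as one of the following rules applies:

1. $f_i(t)=0$.
2. $\phi(T\cup\{i\})-\phi(T)>\Phi/\ell$.

While neither rule applies, let

$$d\mathbf w=\sum_{j\in T}(\Gamma_T^{-1}d\boldsymbol\beta_T)_j\,\mathbf v_j .$$

Stop at time 1, or at the $\ell$th use of rule 1 if that comes first. Call the stopping time $\zeta$.

As long as each rule has been used at most $\ell$ times, $\phi(T)\le\Phi$. By (1), $\phi(T)$ never decreases, so an $\ell$th use of rule 2 would make it exceed $\Phi$. Hence rule 2 is used fewer than $\ell$ times, and $\phi(T)\le\Phi$ throughout. It follows that

$$E\|\mathbf w(\zeta)-\mathbf w(0)\|^2=E\int_0^\zeta\phi(T)\,dt\le\Phi.\tag{4}$$

For $i\in T$ we have $df_i=0$. So, by rule 1, all slacks remain nonnegative. For $i\notin T$ we have $df_i=\mathbf c_i\cdot d\boldsymbol\beta_T-d\beta_i$. By (1) and rule 2, the variance rate of this martingale is

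$$1+\|\mathbf c_i\|^2\le d_i(T)^2\,\Phi/\ell\le d_i(T_0)^2\,\Phi/\ell .$$

For $i\notin T_0$ the initial slack is at least $\Lambda d_i(T_0)>0$. Chebyshev's inequality gives

$$\Pr\{f_i(\zeta)=0\}\le\frac{\Phi}{\ell\Lambda^2}=\frac{\ell}{4K}.$$

Every index added by rule 1 has $f_i(\zeta)=0$. So rule 1 is used $\ell$ times with probability at most $\frac14$. By (4), the displacement exceeds $2\sqrt\Phi$ with probability at most $\frac14$. Outside these two events, $\zeta=1$ and $\mathbf w(1)$ has the required properties. ∎

We shall use two standard facts about a standard Gaussian vector $\boldsymbol\beta$. The first is the Poincaré inequality [2]: an $L$-Lipschitz function of $\boldsymbol\beta$ has variance at most $L^2$. The second is a case of the Sudakov–Fernique inequality [18]: for a nonempty compact set $Z\subset R^K$,

$$E\max_{\mathbf z\in Z}\sum_i|z_i|\beta_i\le E\max_{\mathbf z\in Z}\sum_iz_i\beta_i.\tag{5}$$

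*Proof of Theorem 3.* Choose $b$ with $\Pr\{\beta_1>-b\}=1-\eta$, and define the positive constants

$$\mu=E[\beta_1\mid\beta_1>-b],\qquad C=2+\frac4{\theta\eta},\qquad\gamma=\min\Big\{1,\frac{\mu}{6C}\Big\}.$$

Choose $a_n\to0$ so slowly that Lemma 3 holds with $a=a_n$. Call the sample $\mathbf y_1,\dots,\mathbf y_K$ *good* if the conclusions of Lemmas 2 and 3 hold, together with that of Lemma 4 in case (b). The sample is good with high probability. Let

$$Z=\Big\{\mathbf z\in R^K:\ \|\mathbf z\|_1=1,\ \Big\|\sum_i z_i\mathbf y_i\Big\|\le\gamma r/\sqrt K\Big\},$$

where in case (b) we also require all $z_i\ge0$.

Fix a good sample for which $Z$ is nonempty. For $\mathbf z\in Z$ we have $\|\mathbf z\|^2\le a_n$, and so, for large $n$,

$$\Big\|\sum_i z_i\mathbf v_i\Big\|^2\le(\gamma^2+qa_n)\frac{r^2}K\le\frac{4\gamma^2}\Phi.\tag{6}$$

Let $\boldsymbol\beta$ be independent of the sample, and put

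$$F(\boldsymbol\beta)=\max_{\mathbf z\in Z}\sum_i|z_i|\beta_i .$$

This function is $\sqrt{a_n}$-Lipschitz, so its variance is at most $a_n$.

In case (a) we have $K\le k$. The shortest solution of the equations $\mathbf v_i\cdot\mathbf w=\beta_i$ has $E\|\mathbf w\|^2=\phi(\{1,\dots,K\})\le\Phi$. Since $\sum z_i\beta_i=\mathbf w\cdot\sum z_i\mathbf v_i$, inequalities (5) and (6) give $EF\le2\gamma$.

In case (b) we have $|T_0|+2\ell\le(\frac12+5\eta)K\le k$ for large $n$, so Lemma 5 applies. With probability at least $\frac12$ it gives $\mathbf w$ with $\|\mathbf w\|\le C\sqrt\Phi$ such that, for all $\mathbf z\in Z$,

$$\sum_i z_i\beta_i\le\mathbf w\cdot\sum_i z_i\mathbf v_i\le2C\gamma.$$

By Chebyshev's inequality, $EF\le2C\gamma+\sqrt{2a_n}$.

In both cases, another application of Chebyshev's inequality gives

$$\Pr\{F\ge3C\gamma\}\to0,\tag{7}$$

uniformly over good samples with $Z$ nonempty.

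Now let $U=\{i:\beta_i>-b\}$. Since $(1-\eta)K\ge(1+\eta)n$, we have $|U|\ge n$ with high probability. Let $J$ consist of the first $n$ elements of $U$, or of $1,\dots,n$ if $|U|<n$. The set $J$ is independent of the patterns, so $(\mathbf y_i)_{i\in J}$ has the law of the sample in the theorem.

Let $A$ be the event that the sample is good, $|U|\ge n$, and some $\mathbf z\in Z$ is supported on $J$. On $A$, choose the lexicographically first such $\mathbf z$. Both $A$ and this choice depend only on the patterns and on $U$.

Given the patterns and $U$, the $\beta_i$ with $i\in U$ are independent, with mean $\mu$ and variance at most $1/(1-\eta)\le2$. Thus $\sum|z_i|\beta_i$ has conditional mean $\mu$ and conditional variance at most $2a_n$. It follows that

$$\Pr\{A,\ F\ge\mu/2\}\ge(1-8a_n/\mu^2)\Pr(A).$$

Since $\mu/2\ge3C\gamma$, comparison with (7) shows that $\Pr(A)\to0$.

So with high probability no member of $Z$ is supported on $J$. The patterns indexed by $J$ then have $\delta_{\rm all}>\gamma r/\sqrt K$ in case (a), and $\delta>\gamma r/\sqrt K$ in case (b). As $K\le2n$, the theorem holds with $c=\gamma/\sqrt2$. ∎

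## 5. Conclusion

The benefit of high precision does not depend on the digits being independent. For independently drawn patterns, the collision probability alone guarantees a capacity of two patterns per bit of entropy, for any target function. It guarantees one pattern per bit if all dichotomies are required. Dependence among the digits costs at most a factor of order $\log(2N/H)$ in the squared margin, compared with $H$ independent fair bits, and sparse patterns show that this cost can occur.

Two quantitative questions remain open. Our constant in part (b) is exponentially small in $1/\varepsilon$, because of the choice of $\theta$ in Lemma 4, and we expect that a power of $\varepsilon$ is correct. Also, although the order of the margin is sharp, we do not know whether the full factor $(N/H)\log(2N/H)$ is necessary in the number of corrections.
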